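# Transition Functions for Skipped Periods in Dynamic Fixed Effects Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys often record a binary outcome less frequently than it changes. This paper asks whether the transition probabilities of the AR(1) logit model with fixed effects, including those of the skipped periods, still have unbiased estimators. For generic regressors and a panel of $T$ periods, $\lceil\log_2T\rceil+1$ well placed interviews are necessary and sufficient to recover all of them. Consecutive waves are not needed. Any schedule with gaps of at most $d$ periods works once $T$ is of order $d\log d$, and this order is optimal. A panel of the same order point identifies the common parameters and the average marginal effects. With $n$ biennial waves there are exactly $\max\{2^n-4n,0\}$ moment restrictions. Without regressors, equally spaced waves that skip periods identify no average marginal effect, however long the panel.

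## 1 Introduction

Dynamic logit models with fixed effects are a standard way to separate state dependence from unobserved heterogeneity. The model specifies transitions from one period to the next, but the data frequently skip periods. The PSID has been biennial since 1997, and the NLSY97 since 2011. An annual model then involves lagged outcomes that nobody recorded.

Much is known when every period is observed. Kitazawa (2022) and Honoré and Weidner (2025) found moment restrictions free of the fixed effect, the latter by the functional differencing method of Bonhomme (2012). Kruiniger (2020) and Dobronyi, Gu, Kim and Russell (2026) showed that there are $2^T-2T$ of them. Aguirregabiria and Carro (2021) discovered that the average marginal effect of the lagged outcome is point identified. Dano (2023) traced these facts to a common source. Each individual transition probability is the conditional expectation of a known function of the data, called a *transition function*. Subsequent work covers richer fixed effects and multinomial outcomes (Dano, Honoré and Weidner, 2025, 2026).

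Dano's transition function for period $t$ uses the outcomes in periods $t-1$, $t$ and $t+1$. In this paper, we ask whether a transition probability can have a transition function when these outcomes are missing. We find that it can, and that few waves are needed. The model with $T$ periods has $2T$ dimensions to be recovered, while $n$ waves produce $2^n$ histories. A suitable schedule attains the resulting bound: seven interviews after the initial one recover every transition probability of a 64-month panel.

We then turn to the harder case in which no two waves need be consecutive. There the answer depends on the regressors. If they are constant and the waves are equally spaced, no transition function exists. If they vary generically, all transition functions exist after a number of waves that is logarithmic in the gap. For biennial data the exact number is four.

The closest earlier results are Theorem 1 of Dano (2023), which we extend to skipped waves, and the polynomial representation of the likelihood in Dobronyi et al. (2026). That representation applies here and bounds the relevant rank by $2T$. Our contribution is to establish when the bound is attained. Unequal spacing has been studied in linear panels (Millimet and McDonough, 2017; Sasaki and Xin, 2017) and in binary panels with correlated random effects (Chen, Myers and Hu, 2020). We are not aware of results for the fixed effects logit. Our negative result is related to the aliasing of Markov matrices (Singer and Spilerman, 1976), but it holds even when the common parameters are known.

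Section 2 describes the setting and Section 3 the approach. Section 4 treats schedules that contain consecutive waves, and Section 5 schedules that need not. Section 6 concludes. All proofs are in the Appendix.

## 2 Setting, definitions and objective

Consider the model
$$
Y_{it}=\mathbb 1\{\gamma_0Y_{it-1}+X_{it}'\beta_0+A_i-\epsilon_{it}\ge0\},\qquad t=1,\dots,T,\qquad\gamma_0\neq0 .
$$
The shocks are i.i.d. logistic and independent of $(Y_{i0},X_i,A_i)$, whose joint law is unrestricted. Write $\theta_0=(\gamma_0,\beta_0')'$.

The outcome is recorded only on a fixed *schedule* of waves $0=t_0<t_1<\dots<t_n=T$. The $j$th *gap* consists of periods $t_{j-1}+1,\dots,t_j$ and has length $d_j$. The regressors are known in every period, as is the case for age, prices or local policies.

We drop the index $i$, condition on $Y_0=y_0$ and $X=x$, and put $g=e^{\gamma_0}$, $b_t=e^{x_t'\beta_0}$ and $z=e^{A}$. The probability of moving from state $k$ to state $l$ in period $t$ is
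$$
M_t(k,l)=\frac{(g^kb_tz)^l}{1+g^kb_tz}.
$$
Let $P_j$ be the product of the matrices $M_t$ over gap $j$. An observed history $y\in\{0,1\}^n$ has probability $p_y(z)=\prod_jP_j(y_{j-1},y_j)$. The conditional expectation operator is
$$
\mathcal E:\ \phi\longmapsto\sum_y\phi(y)\,p_y(\cdot).
$$
Its kernel is the space of valid moment functions. A transition function for $M_t(k,l)$ is a solution of $\mathcal E\phi=M_t(k,l)$. The image of $\mathcal E$ determines which averages can be learned.

**Lemma 1.** *Let $f$ be a rational function that is bounded on $(0,\infty)$, and suppose that $A$ has infinite support given $(y_0,x)$. Then $\theta_0$ and the law of the observed history given $(y_0,x)$ determine $\mathbb E[f(e^A)\mid y_0,x]$ if and only if $f\in\operatorname{Im}\mathcal E$. Sufficiency holds for any support.*

Let $\mathcal P_L$ denote the real polynomials of degree at most $L$, and let
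$$
D(z)=(1+g^{y_0}b_1z)\prod_{t=2}^T(1+b_tz)(1+gb_tz).
$$
The $2T$-dimensional space $\mathcal P_{2T-1}/D$ contains the probability of every full history $(Y_1,\dots,Y_T)$, and hence $\operatorname{Im}\mathcal E$. It also contains the transition probabilities $M_1(y_0,l)$ and $M_t(k,l)$, $t\ge2$. When $D$ has simple roots, these span it.

We call a schedule **complete** if $\operatorname{Im}\mathcal E=\mathcal P_{2T-1}/D$ for both values of $y_0$. Completeness has three consequences:

1. Every transition probability has a transition function. Hence the average marginal effects $\mathbb E[M_t(1,1)-M_t(0,1)\mid y_0,x]$, $t=2,\dots,T$, are identified whenever $\theta_0$ is.
2. Given $\theta_0$, the law of the observed waves determines the law of the entire path.
3. There are exactly $2^n-2T$ linearly independent valid moment functions.

Our objective is to find out which schedules are complete. A statement holds *for generic $b$* if, for each $\gamma_0\ne0$, it holds outside the zero set of a nonzero polynomial in $(b_1,\dots,b_T)$. It then holds almost surely whenever $\beta_0\neq0$ and $X$ has a density.

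## 3 Outline of the approach

Define $J_t^0=1+gb_{t+1}z$ and $J_t^1=z(1+b_{t+1}z)$. The probability of a full history $h$ is a positive constant times $z^{h_T}\prod_{t=1}^{T-1}J_t^{h_t}/D$. Summing over the skipped periods gives
$$
p_y=\frac{z^{y_n}N_y}{D},\qquad N_y=\prod_{j=1}^nq_j(y_{j-1},y_j)\prod_{j=1}^{n-1}J_{t_j}^{y_j}. \tag{1}
$$
Here $q_j(k,l)$ is a positive combination of the products $\prod_{t_{j-1}<t<t_j}J_t^{h_t}$. It has degree exactly $2d_j-2$ and is positive at zero.

Completeness means that the polynomials $z^{y_n}N_y$ span $\mathcal P_{2T-1}$. A transition function is then found by matching $2T$ coefficients. We call a schedule **strongly complete** if, for all $y_0$ and $l$, the $N_y$ with $y_n=l$ span $\mathcal P_{2T-2}$. This implies completeness.

Each of these spanning conditions says that a matrix with entries polynomial in $b$ has full rank. To prove it for generic $b$, one value of $b$ is enough.

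Adding a wave doubles the number of histories. The next lemma shows that it can also roughly double the length of the panel.

**Lemma 2.** *(a) Suppose that $t_1,\dots,t_n$, viewed as a panel starting at $t_1$, is complete, and that $d_1\le T-t_1$. Then the whole schedule is complete provided that $q_1(k,0)J_{t_1}^0$ and $q_1(k,1)J_{t_1}^1$ are coprime for $k=0,1$. This condition holds for generic $b$ and for constant $b$.*

*(b) If $t_0,\dots,t_{n-1}$ is strongly complete and $d_n<t_{n-1}$, then the whole schedule is strongly complete.*

Lemma 2 needs a complete stretch from which to start. In Section 4, consecutive waves supply one. In Section 5, we build one from variation in the regressors.

## 4 Schedules with some consecutive waves

### 4.1 The smallest number of waves

**Theorem 1.** *Every complete schedule satisfies $2^n\ge2T$. Conversely, if $d_n=1$ and $d_j\le T-t_j$ for all $j<n$, the schedule is complete for generic $b$ and for constant $b$. In both cases, the smallest $n$ for which a complete schedule exists is $\lceil\log_2T\rceil+1$.*

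**Example 1.** For $T=64$, interview in periods $32,48,56,60,62,63$ and $64$. Then $\mathcal E$ is a bijection onto $\mathcal P_{127}/D$. The transition probabilities of period 10 have unique transition functions, although nothing is observed in periods 1 to 31.

### 4.2 Panels that begin with consecutive waves

Many surveys start at the frequency of the model and slow down later. For them, genericity can be replaced by a condition on three periods.

**Theorem 2.** *Suppose that $t_j=j$ for $j\le4$, that $b_2,b_3,b_4$ are distinct, and that $d_{j+1}<t_j$ for $j\ge4$. Then the schedule is strongly complete, whatever the other values of $b$.*

A linear age trend with nonzero slope meets the condition. For an annual model with such a trend, the move of the PSID and the NLSY97 to biennial interviews leaves every transition function available.

## 5 Schedules without consecutive waves

### 5.1 Bounded gaps

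Let $T_d=(2d+4)\big(2\lceil\log_2(d+2)\rceil+11\big)$.

**Theorem 3.** *A schedule is strongly complete for generic $b$ in each of the following cases:*

1. *all gaps are at most $d$, and $T\ge T_d$;*
2. *all gaps equal $d\ge3$, and $n\ge2\lceil\log_2d\rceil+11$.*

With equal gaps, Theorem 1 requires $2^n\ge2dn$, so that $T\ge d\log_2(2d)$. The order $d\log d$ of $T_d$ is therefore optimal.

### 5.2 Biennial panels

For the most common design, we obtain the rank exactly.

**Theorem 4.** *If all gaps equal 2, then $\operatorname{rank}\mathcal E=\min\{2^n,4n\}$ for generic $b$ and every $n$.*

Four biennial waves after the initial one thus deliver all annual transition functions, and three do not. Moment restrictions first appear with five waves, where there are twelve.

### 5.3 Impossibility results

Some condition on the regressors is needed in Theorems 3 and 4. Write
$$
\lambda_t=M_t(1,1)-M_t(0,1)=\frac{(g-1)b_tz}{(1+b_tz)(1+gb_tz)}.
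$$
When $b$ is constant, $\lambda^h$ is the individual effect of $Y_t$ on $Y_{t+h}$.

**Theorem 5.** *Let $d\ge2$.*

*(a) Suppose that all gaps equal $d$ and that $b_{t+d}=b_t$ for all $t$. Then the schedule is never complete, and*
$$
\operatorname{rank}\mathcal E=\begin{cases}1+n(n+1)/2,&n\le2d,\\ 2T-(d-1)(2d+1),&n\ge2d-1.\end{cases}
$$

*(b) Suppose that $b$ is constant and that all gaps are multiples of $d$. Then $\operatorname{Im}\mathcal E$ contains no transition probability $M_t(k,l)$ and no power $\lambda^h$, $h\ge1$.*

Part (a) covers annual interviews in a monthly model with seasonal dummies. For $n\le2d$, the rank is that of an unrestricted mixture of two-state Markov chains (Browning and Carro, 2014).

In part (b), Lemma 1 shows that no average marginal effect is identified if $A$ has infinite support. This holds at every horizon, including the interval between interviews. The reason is that there is a *complex* value of $z$ at which $M_t^d$ is the identity. At the waves, that value mimics a person who never leaves the initial state.

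**Remark 1 (Repairing the design).** For constant $b$ and equal gaps, Theorem 1 restores completeness with $\lceil\log_2d\rceil$ extra interviews, placed at $T-1,T-2,T-4,\dots$ inside the last gap.

### 5.4 Identification of the common parameters

Completeness also yields global identification of $\theta_0$.

**Theorem 6.** *Let the parameter space be $\{\theta:\gamma\ne0,\ \beta\ne0\}$. Suppose that all gaps are at most $d$, that $T\ge3T_d$, and that $X$ has a Lebesgue density given $Y_0$. Then $\theta_0$ is point identified. So are the average marginal effects of periods $2,\dots,T$, for almost every $(y_0,x)$.*

The regressors may have bounded support and need never be close in two periods. The law of the fixed effect is unrestricted.

## 6 Conclusion

Transition functions in the AR(1) logit model do not require the periods they describe to be observed. Logarithmically many well placed waves suffice. Equally spaced waves suffice when the regressors vary generically, and fail when they repeat with the survey.

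We conjecture that the generic rank with equal gaps is $\min\{2^n,2T\}$ for every $d$. We have proved this only for $d=2$. For large $d$, Theorem 3 uses about twice the conjectured number of waves, and the constants in Theorem 6 are not optimized. Our results concern identification: transition functions for distant periods may have large variance. Their precision, and models with more lags, remain to be studied.

# Appendix

## A Preliminaries and proofs of Lemmas 1 and 2

The *degree* of a pair of polynomials is the larger of their two degrees. A product of spaces of polynomials is the span of the products of their elements. The following fact, which underlies Sylvester's resultant, is classical.

**Lemma 3.** *If $(u,v)$ is a coprime pair of degree $e$ and $L\ge e-1$, then $u\mathcal P_L+v\mathcal P_L=\mathcal P_{L+e}$.*

*Proof.* The kernel of $(f_0,f_1)\mapsto uf_0+vf_1$ is $(v,-u)\mathcal P_{L-e}$. The image therefore has dimension $2(L+1)-(L-e+1)=L+e+1$. ∎

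Let $\delta_0=(1,0)$, $\delta_1=(0,1)$ and $\eta=(-1,1)$. Then
$$
\eta M_t=\lambda_t\,\eta. \tag{2}
$$
Suppose that $D$ has simple roots. We call $-1/(g^kb_t)$ the *pole $(t,k)$*. There, the residue of $M_t$ has row $k$ proportional to $\eta$ and its other row zero. Let $t$ lie in gap $j$, and let $G_t$ be the product of the matrices that precede $M_t$ in that gap. By (2), the residue of the vector $p=(p_y)_y$ is a nonzero multiple of
$$
y\longmapsto G_t(y_{j-1},k)\,\eta(y_j)\prod_{i\ne j}P_i(y_{i-1},y_i), \tag{3}
$$
evaluated at the pole.

**Proof of Lemma 1.** Sufficiency is the law of iterated expectations. For necessity, let $\nu$ be the conditional law of $z$, and let $h$ be the residual from projecting $f$ on $\operatorname{Im}\mathcal E$ in $L^2(\nu)$. If $f\notin\operatorname{Im}\mathcal E$, then $h$ is a nonzero bounded rational function, so $\int hf\,d\nu=\int h^2d\nu>0$. Since $1\in\operatorname{Im}\mathcal E$, the measure $(1+\varepsilon h)\nu$ is a probability law for small $\varepsilon>0$. It gives the same average to each $p_y$ and a different average to $f$. ∎

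**Proof of Lemma 2.** (a) Put $L=2(T-t_1)-1$. By (1), the polynomials $z^{y_n}N_y$ span
$$
q_1(y_0,0)J_{t_1}^0\,\mathcal P_L+q_1(y_0,1)J_{t_1}^1\,\mathcal P_L .
$$
The pair has degree $2d_1\le L+1$, so Lemma 3 applies.

For coprimality it suffices to treat constant $b$, since the resultant is a polynomial in $b$. Rescale $z$ so that $b_t=1$. Because the rows of $P_1$ sum to one, $q_1(k,0)+zq_1(k,1)$ is a product of factors $1+z$ and $1+gz$. A common root of the pair must therefore lie in $\{0,-1,-1/g\}$. At $0$ and $-1$ we have $J^1=0\ne J^0$, so $q_1(k,0)J^0$ is a positive multiple of $(J^0)^{d_1}\ne0$. At $-1/g$ we have $J^0=0\neq J^1$, and likewise $q_1(k,1)J^1\neq0$.

(b) Put $s=t_{n-1}$. By (1) and Lemma 3, it suffices that the pair
$$
\big(J_s^0q_n(0,l),\ J_s^1q_n(1,l)\big), \tag{4}
$$
of degree $2d_n\le 2s-2$, be coprime. Let $\Pi$ be the product of $(1+b_tz)(1+gb_tz)$ over gap $n$. Then $\Pi P_n(k,l)=z^{l-k}J_s^kq_n(k,l)$. By (2), $\Pi\,[P_n(1,l)-P_n(0,l)]$ is a nonzero multiple of $z^{d_n}$. The only possible common root of (4) is thus zero, where the first entry is positive. ∎

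## B Proofs of Theorems 1 and 2

**Theorem 1.** The domain of $\mathcal E$ has dimension $2^n$, which gives the necessary condition. A panel with $T=1$ is complete, so sufficiency follows from Lemma 2(a) by induction. For $T\ge2$ and $n=\lceil\log_2T\rceil+1$, the waves $T$ and $T-2^k$, $0\le k\le n-2$, satisfy the hypothesis. ∎

**Theorem 2.** By Lemma 2(b), it suffices to treat $T=n=4$. The $N_y$ with a given $y_4$ span $U_1U_2U_3$, where $U_t=\operatorname{span}(J_t^0,J_t^1)$. For distinct $s,t\in\{1,2,3\}$ we have $U_s+U_t=\mathcal P_2$, and both spaces contain
$$
Q_{st}=J_s^0+gb_{t+1}J_s^1=J_t^0+gb_{s+1}J_t^1 .
$$
Hence $U_sU_t\supseteq Q_{st}\mathcal P_2$. Since $J_t^0$ and $J_t^1$ are coprime, Lemma 3 gives $U_1U_2U_3\supseteq Q_{12}\mathcal P_4+Q_{13}\mathcal P_4$. The quadratics $Q_{12}$ and $Q_{13}$ form a basis of $U_1$, so they are coprime and this sum is $\mathcal P_6$. ∎

## C Proof of Theorem 3

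We place the $b_t$ on two widely separated scales and check the rank in the limit. The device is in the spirit of degeneration arguments for algebraic curves (Eisenbud and Harris, 1986), though no result from that theory is used.

**Lemma 4.** *Let all gaps lie in $[\underline d,\overline d]$, with $\underline d\ge3$. Let $s_1,\dots,s_r$ be odd positive integers such that*
$$
s_i\le\min\{2\underline d-5,\ 1+s_1+\dots+s_{i-1}\},\qquad 1+s_1+\dots+s_r\ge2\overline d .
$$
*If $n=2r+5$, the schedule is strongly complete for generic $b$.*

*Proof.* The substitution $Y_t\to1-Y_t$, $z\to1/z$, $b_t\to1/(gb_t)$ preserves the model. We may therefore fix $y_n=0$, with $y_0$ arbitrary. By partial fractions, it suffices to find one $b$ for which $D$ has simple roots and the $2T-1$ vectors (3), restricted to $y_n=0$, are linearly independent. Note that $s_1=s_2=1$ and $r\ge3$.

**Step 1: two scales.** Put $m=r+2$. Gaps $1,\dots,m$ form group I, and gaps $m+1,\dots,2m$ form group II. Let
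$$
(k_1,\dots,k_m)=\Big(1,\tfrac{s_1+1}2,\dots,\tfrac{s_r+1}2,1\Big).
$$
In the $i$th gap of either group, call the last $k_i$ periods *active* and the others *passive*. Each such gap has at least two passive periods. All periods of gap $n=2m+1$ are active.

Set $b_t=c_t$ in the active periods of group I and the passive periods of group II. Call their poles *near*. Set $b_t=\varepsilon c_t$ in all other periods. Their poles, called *far*, have the form $w/\varepsilon$ with $w$ fixed. We let $\varepsilon\to0$.

We take $c$ generic, so that the poles are distinct and the scalar factors below are nonzero. This is possible because each factor is a rational function, positive on $(0,\infty)$, evaluated at $-1/(g^kc_t)$ for a $c_t$ on which it does not depend.

At a near pole, both rows of each matrix with $b_t=\varepsilon c_t$ tend to $\delta_0$. So the rows of $P_i$ tend to $\delta_0$ for $i>m$. For $i\le m$ they tend to $\mu_i(z)$, defined as $\delta_0$ times the product of the active matrices of gap $i$.

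At a far pole, both rows of each matrix with $b_t=c_t$ tend to $\delta_1$. So the rows of $P_i$ tend to $\delta_1$ for $i\le m$. For $m<i\le2m$ they tend to $\mu_i(w)$, defined as $\delta_1$ times the product of the active matrices. We absorb the last gap by multiplying entry $l$ of $\mu_{2m}$ by $P_n(l,0)$.

Over a common denominator, each $\mu_i$ is a coprime pair, by the coprimality in Lemma 2(a) and in (4). The degrees are $1,s_1,\dots,s_r,1$ in group I and $1,s_1,\dots,s_r,2d_n$ in group II. Each degree after the first is at most the sum of its predecessors. Each denominator has the degree of its pair, except that of $\mu_{2m}$, which has degree $2d_n+1$.

Let $\mu^{\rm I}$ and $\mu^{\rm II}$ be the tensor products of the $\mu_i$ over each group. Let $S^{\rm I}$ and $S^{\rm II}$ be the spans of their values. Write $\mathbf 0=\delta_0^{\otimes m}$ and $\mathbf 1=\delta_1^{\otimes m}$. By Lemma 3, the numerators of each tensor product span all polynomials up to their total degree. Consequently:

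- the residues of $\mu^{\rm I}$, together with $\mu^{\rm I}(\infty)=\mathbf 1$, form a basis of $S^{\rm I}$;
- the residues of $\mu^{\rm II}$ form a basis of $S^{\rm II}$.

**Step 2: the limits.** After rescaling, each vector (3) converges to a limit of one of four kinds.

(i) An active pole that is a pole of $\mu^{\rm I}$ gives $(\operatorname{Res}\mu^{\rm I})\otimes\mathbf 0$. One that is a pole of $\mu^{\rm II}$ gives $\mathbf 1\otimes\operatorname{Res}\mu^{\rm II}$.

(ii) Each gap $j\le2m$ has exactly one other active pole. It belongs to the first active period, with $k=1$ in group I and $k=0$ in group II. Denote its location, in the variable $z$ or $w$, by $z_j$. Two passive periods precede it, so $G_t(\cdot,k)/\varepsilon$ tends to a nonzero constant. The limit is $\rho_j\otimes\mathbf 0$ or $\mathbf 1\otimes\rho_j$. Here $\rho_j$ is the group's tensor product at $z_j$, with $\mu_j$ replaced by $\eta$. For $j=2m$, the entries of $\eta$ are also multiplied by $P_n(\cdot,0)$. In all cases the new factor is not proportional to $\mu_j(z_j)$.

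(iii) A passive pole in gap $j$ of group I gives $\sigma\otimes\mu^{\rm II}(w)$. The *label* $\sigma$ is $\mathbf 1$ with its $j$th factor replaced by $\eta$. One modification is needed when $j\ge2$, $t$ is the first period of the gap and $k=0$. Then $G_t$ forces $y_{j-1}=0$, we divide by $\varepsilon$, and factor $j-1$ of $\sigma$ becomes $\delta_0$.

(iv) A passive pole in gap $j$ of group II gives $(h\mu^{\rm I}(z))\otimes\tau$, where $h$ is a function of $y_m$ alone. The label $\tau$ is $\mathbf 0$ with the factor of gap $j$ replaced by $\eta$. When $j\ge m+2$, $t$ is the first period of the gap and $k=1$, we divide by $\varepsilon$ and the preceding factor becomes $\delta_1$. We have $h(0)\ne0$, with one exception: for the first period of gap $m+1$ and $k=1$, $h(y_m)=y_m$.

The distinct labels $\sigma$, together with $\mathbf 1$, are linearly independent, as their supports show. The same is true of the labels $\tau$ together with $\mathbf 0$. Each label is shared by at most $2\overline d$ poles.

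Linear independence is an open condition, so it suffices to prove it for the limits. Suppose that a linear combination of them is zero.

**Step 3: passive poles.** Restrict to histories with $y_1=y_m=0$. All limits from far poles vanish there, since their supports allow zeros in at most two adjacent positions of group I. The remaining terms separate by label.

For a given $\tau$, the nonexceptional terms are nonzero multiples of $\mu_2\otimes\dots\otimes\mu_{m-1}$ at distinct points. By Lemma 3, the numerators of this product span $\mathcal P_{s_1+\dots+s_r}$, whose dimension is at least $2\overline d$. By polynomial interpolation, these terms are independent, so their coefficients vanish.

Restricting instead to $y_1=y_3=0$ isolates the exceptional term in (iv), and its coefficient vanishes too.

Now restrict to $y_{2m}=1$. This removes the remaining limits from near poles. The same interpolation argument, applied to $\mu_{m+1}\otimes\dots\otimes\mu_{2m-1}$ for each label $\sigma$, shows that all coefficients in (iii) vanish.

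**Step 4: active poles.** The combination now reads $u\otimes\mathbf 0+\mathbf 1\otimes v=0$, so $u$ is a multiple of $\mathbf 1$. In view of the bases found in Step 1, it remains to show that the $\rho_j$ of each group are independent modulo $S^{\rm I}$ or $S^{\rm II}$. Number the gaps of the group $1,\dots,m$, and suppose that $\sum_j\alpha_j\rho_j$ lies in that span.

For $j\ge2$, let $(u_j,v_j)$ be the numerators of $\mu_j$. By Lemma 3, there are linear forms $f$ and $f'$ that send the numerator of $\mu_1\otimes\dots\otimes\mu_{j-1}$ to $v_j$ and to $u_j$. The linear form
$$
\psi_j=f\otimes\delta_0-f'\otimes\delta_1
$$
annihilates $\mu_1\otimes\dots\otimes\mu_j$ at every point. Applied to the first $j$ factors, it therefore annihilates the span and every $\rho_i$ with $i>j$. It does not annihilate $\rho_j$, whose $j$th factor is not proportional to $\mu_j(z_j)$.

For $i\le3$, $\mu_i$ is proportional to $(1,\kappa_iz)$ for some $\kappa_i>0$. Thus $\psi_2$ is proportional to $\kappa_2\,\delta_1\otimes\delta_0-\kappa_1\,\delta_0\otimes\delta_1$, and by symmetry it does not annihilate $\rho_1$ either. The images of $\rho_1$ and $\rho_2$ under $\psi_2$ are independent, because their leading factors $\mu_3(z_1)$ and $\mu_3(z_2)$ are. Hence $\alpha_1=\alpha_2=0$. Applying $\psi_3,\psi_4,\dots$ in turn gives $\alpha_j=0$ for all $j$. ∎

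**Proof of Theorem 3.** Choose each $s_i$ as large as Lemma 4 allows, and put $\Sigma_i=s_1+\dots+s_i$. If $1+\Sigma_{i-1}\le2\underline d-5$, then $\Sigma_i\ge2\Sigma_{i-1}$. Otherwise $1+\Sigma_i\ge4\underline d-9$. Since $\Sigma_1=1$,
$$
1+\Sigma_r\ge\min\{2^{r-1}+1,\ 4\underline d-9\}. \tag{5}
$$

In case 2, take $r=\lceil\log_2d\rceil+3$. For $d\ge5$, (5) gives $1+\Sigma_r\ge2d$. For $d=3$ and $d=4$, the sequences $(1,1,1,1,1)$ and $(1,1,3,3,3)$ satisfy the same inequality. Lemma 4 covers $n=2r+5$, and Lemma 2(b) covers larger $n$.

In case 1, thin the schedule by repeatedly keeping the first wave at distance at least $d+5$ from the last one kept. The new gaps lie in $[d+5,2d+4]$. With $r=\lceil\log_2(d+2)\rceil+3$, (5) gives $1+\Sigma_r\ge4d+8$. The first $2r+5$ new gaps end by period $T_d$, and Lemma 4 applies to them. Restoring the dropped waves can only enlarge the spans. Lemma 2(b) then adds the later waves. ∎

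## D Proof of Theorem 4

It suffices to show that $\mathcal E$ is injective for $n=4$, where $2^n=4n$. Injectivity for $n<4$ follows, and Lemma 2(a) gives completeness for $n>4$.

Take $b_1=\varepsilon c_1$, $b_3=c_3/\varepsilon$ and $b_5=c_5/\varepsilon$, with the $c_t$ and the other $b_t$ fixed and generic. Let $\varepsilon\to0$. The vectors (3) lie in the span of the vectors $p(z)$. It is therefore enough to show that $\psi=0$ whenever $\psi$ annihilates the limits of $p(z)$, for all fixed $z$, and the rescaled limits of (3).

**The last gap.** Put $u_{kl}=z^lJ_6^kq_4(k,l)$, where $q_4(k,l)=b_8^l(J_7^0+g^{k+l}b_7J_7^1)$. Let
$$
Q=J_7^0+gb_7J_7^1=J_6^0+gb_8J_6^1 .
$$
The polynomials $u_{01}$ and $u_{10}$ form a basis of $zQ\mathcal P_1$. Only $u_{00}$ is nonzero at zero, and only $u_{11}$ has degree five. Modulo $Q$,
$$
u_{00}\equiv g(g-1)b_7b_8J_6^1J_7^1,\qquad u_{11}\equiv zu_{00}. \tag{6}
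$$
In particular, $u_{00}$ is coprime to $Q$.

**The limiting conditions.** For fixed $z$, the first three observed outcomes become independent with odds $\kappa_jz$, where $(\kappa_1,\kappa_2,\kappa_3)=(b_2,gb_4,gb_6)$. Put $\xi_j=-1/\kappa_j$ and
$$
\Psi_{y_1y_2}=\kappa_1^{y_1}\kappa_2^{y_2}\sum_{k,l}\kappa_3^k\,\psi(y_1y_2kl)\,u_{kl}.
$$
The limit of $p(z)$ gives
$$
\Psi_{00}+z(\Psi_{10}+\Psi_{01})+z^2\Psi_{11}=0. \tag{7}
$$
Its lowest and highest coefficients show that $\psi(0000)=\psi(1111)=0$.

The poles of periods 1, 3 and 5 give the limits
$$
\eta\otimes\delta_1\otimes\delta_1\otimes\delta_1,\qquad\delta_k\otimes\eta\otimes\delta_0\otimes\delta_0,\qquad\delta_0\otimes\delta_k\otimes\eta\otimes\delta_0,\qquad k=0,1 .
$$
So $\psi$ vanishes at $0111$, $0100$, $0010$ and $0110$, and $\psi(1000)=\psi(1100)$. In particular, $\Psi_{00}\in\operatorname{span}(u_{01},u_{11})$, and $\Psi_{01}=\chi u_{01}$ for a scalar $\chi$.

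The poles $(2,1)$, $(4,0)$ and $(6,0)$ give three more conditions:
$$
\Psi_{00}+z\Psi_{01}=0\quad\text{at }z=\xi_1/g, \tag{8}
$$
$$
R:=\Psi_{00}+\xi_2(\Psi_{10}+\Psi_{01})+\xi_2^2\Psi_{11}=0\quad\text{at }z=g\xi_2, \tag{9}
$$
$$
\sum_{y_1,y_2}z^{y_1}\xi_3^{y_2}\widetilde\Psi_{y_1y_2}=0\quad\text{at }z=g\xi_3. \tag{10}
$$
Here $\widetilde\Psi$ is $\Psi$ with its $u_{10}$ and $u_{11}$ terms divided by $g$. To obtain (8) we combined the residue with (7). For (9) and (10) we used that $G_t(y,0)$ becomes proportional to $g^{-y}$.

**Solving the conditions.** Let $\alpha$ and $\alpha'$ be the coefficients of $u_{00}$ in $\Psi_{10}+\Psi_{01}$ and in $\Psi_{11}$. The equality $\psi(1000)=\psi(1100)$ says that $\alpha+\xi_2\alpha'=0$.

Reduce (7) modulo $Q$ and use (6). This shows that the coefficients of $u_{11}$ in $\Psi_{00}$ and in $\Psi_{10}+\Psi_{01}$ are $-\alpha$ and $-\alpha'$. Hence $R$ has no $u_{00}$ or $u_{11}$ term, that is, $R\in zQ\mathcal P_1$. It vanishes at $\xi_2$ by (7) and at $g\xi_2$ by (9), so $R=0$. Combining this with (7) gives
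$$
\Psi_{00}=\xi_2z\Psi_{11},\qquad\Psi_{10}+\Psi_{01}=-(\xi_2+z)\Psi_{11}.
$$

Suppose that $\alpha=0$. Then $\alpha'=0$, so $z$ divides $\Psi_{11}$. Thus $\Psi_{00}$ is a scalar multiple of $u_{01}$ that is divisible by $z^2$, and so it is zero. It follows that $\Psi_{11}=0$ and $\Psi_{10}=-\chi u_{01}$. Condition (10) becomes $\chi(1-g)\xi_3u_{01}(g\xi_3)=0$, so $\psi=0$.

The quadruples $(\Psi_{y_1y_2})$ that satisfy all conditions except (8) therefore form a space of dimension at most one, whose nonzero elements have $\alpha\ne0$. This space does not depend on $b_2$. For a nonzero element, $\Psi_{00}+z\Psi_{01}\equiv-\alpha u_{11}\not\equiv0$ modulo $Q$. So (8) fails for all but finitely many $b_2$, and $\psi=0$ for generic $b_2$. ∎

## E Proof of Theorem 5

(a) All gaps have the same matrix $P$. Put $u=P(0,1)$ and $v=P(1,0)$. Let $\mathcal R_k$ be the space of functions of $z$ that are polynomials of total degree at most $k$ in $(u,v)$. Let $V_n^{y_0}$ denote $\operatorname{Im}\mathcal E$. Conditioning on the first wave gives
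$$
V_n^0=(1-u)V_{n-1}^0+uV_{n-1}^1,\qquad V_n^1=vV_{n-1}^0+(1-v)V_{n-1}^1 .
$$
By induction, $V_n^0=\mathbb R+u\mathcal R_{n-1}$ and $V_n^1=\mathbb R+v\mathcal R_{n-1}$. These sums are direct, because $u(0)=v(\infty)=0$.

Let $\Pi$ be the product of $(1+b_tz)(1+gb_tz)$ over one gap. By (2), $(1-u-v)\Pi$ is a nonzero multiple of $z^d$. So the polynomials $u\Pi$, $v\Pi$ and $\Pi$ have no common root, and their maximal degree is $2d$.

The point $(u,v)=(0,1)$ is attained only at $z=0$, and $u'(0)\neq0$. The map $z\mapsto(u,v)$ is therefore birational onto an irreducible plane curve of degree $2d$. The polynomials that vanish on this curve are the multiples of its equation. Hence
$$
\operatorname{rank}\mathcal E=1+\binom{n+1}2-\binom{n+1-2d}2,
$$
where the last term is zero for $n\le2d$. This is the stated formula, and it is smaller than $2dn$ for $d\ge2$.

(b) Let $\omega=e^{2\pi i/d}$. The quadratic equation $\lambda(z)=\omega$ has a complex root $z^*$ that is neither zero nor a pole. The matrix $M_t(z^*)$ has distinct eigenvalues $1$ and $\omega$, so its $d$th power is the identity. Therefore $p_y(z^*)=\mathbb 1\{y_1=\dots=y_n=y_0\}$.

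This is also the value of $p_y$ at $z^\circ$, where $z^\circ=0$ if $y_0=0$ and $z^\circ=\infty$ if $y_0=1$. So every $f\in\operatorname{Im}\mathcal E$ satisfies $f(z^*)=f(z^\circ)$. A transition probability is an injective function on the Riemann sphere and cannot satisfy this equality. Neither can $\lambda^h$, since $\lambda^h(z^*)=\omega^h\ne0=\lambda^h(z^\circ)$. ∎

## F Proof of Theorem 6

Drop waves so that the first eight gaps lie in $[2,d+1]$. They end at some $s_1\le8(d+1)$. Let $s_2$ be the first wave with $s_2\ge s_1+T_d$. Since $T_d\ge30d+60$, we have $T-s_2\ge s_2\ge T_d$.

Suppose that $\tilde\theta\ne\theta_0$, together with some conditional law of $A$, generates the same distribution of observables. By Theorem 3, for almost every $x$, the stretch from $s_1$ to $s_2$ is strongly complete under $\tilde\theta$, and the stretch from $s_2$ to $T$ is complete under $\theta_0$. Fix such an $x$ at which the two conditional distributions agree. Fix also a point $z$ in the true conditional support of $e^A$.

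**Step 1: removing the mixture.** Let $\psi$ depend on the waves up to $s_2$, vanish unless $Y_{s_2}=0$, and be a valid moment function under $\tilde\theta$. By the Markov property, $\psi\phi$ is also valid under $\tilde\theta$ for every function $\phi$ of the later waves. It therefore has mean zero in the data.

Under $\theta_0$, the conditional mean of $\psi$ is $N/D_1$, with $\deg N\le2s_2-2$. By completeness, we can choose $\phi$ with conditional mean $N/D_2$ given $Y_{s_2}=0$. Here $D_1$ and $D_2$ are the denominators of the panels before and after $s_2$, and both are positive. Then $\mathbb E[N^2/(D_1D_2)\mid y_0,x]=0$, so $N(z)=0$.

**Step 2: matching odds.** For $i=1,\dots,4$, let $o_i(\cdot\,;\theta)$ be the odds of $Y_{t_{2i-1}}=1$ given $Y_{t_2}=Y_{t_4}=Y_{t_6}=Y_{t_8}=0$. This rational function is zero at $0$ and infinite at $\infty$. It depends on $x$ only through the regressors $x^i$ of gaps $2i-1$ and $2i$.

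Write $o_i(\cdot\,;\tilde\theta)=U_i^1/U_i^0$ in lowest terms. For $\omega\in\{0,1\}^4$, put
$$
U_\omega=\prod_iU_i^{\omega_i},\qquad\ell_\omega=\prod_io_i(z;\theta_0)^{\omega_i}.
$$
The $U_\omega$ have no common root. Their largest degree is $e=\deg U_{1111}\le2s_1$.

Consider the observed histories $h$ from state 0 at $s_1$ to state 0 at $s_2$. Under $\tilde\theta$, their numerators $\widetilde N_h$ span $\mathcal P_L$, with $L=2(s_2-s_1)-2\ge e$. Let $m_h>0$ be their probabilities at $(z,\theta_0)$. By Step 1, the rule $U_\omega\widetilde N_h\mapsto\ell_\omega m_h$ defines a nonzero linear form on a subspace of $\mathcal P_{L+e}$. It annihilates $\mathcal K\mathcal P_L$, where $\mathcal K$ is the span of the polynomials $U_\omega-\ell_\omega U_{0000}$.

The generator with $\omega=1111$ has degree $e$ and is nonzero at $0$. If $\mathcal K$ had no common root, some element of $\mathcal K$ would be coprime to this generator. Lemma 3 would then give $\mathcal K\mathcal P_L=\mathcal P_{L+e}$, which is impossible. So $\mathcal K$ has a common root $\tilde z\in\mathbb C\setminus\{0\}$, and
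$$
o_i(\tilde z;\tilde\theta)=o_i(z;\theta_0),\qquad i=1,\dots,4. \tag{11}
$$

**Step 3: a dimension count.** Cross-multiplying the numerators in (1) turns (11) into real analytic equations $F_i(x^i,z,\tilde z)=0$. We claim that $F_i$ is not identically zero in $x^i$, for any fixed $z>0$ and $\tilde z\ne0$.

Choose $v$ with $v'\beta_0\ne0$ and $v'\tilde\beta\ne0$. Set the regressor of period $t_{2i-1}$ to $\xi$, set the rest of $x^i$ to $cv$, and let $c\to\infty$. Both gaps have at least two periods, so the outcomes just before their endpoints become deterministic. If $F_i\equiv0$, the limit of (11) gives, for almost every $\xi$,
$$
\tilde z\,e^{\tilde\gamma\mathbb 1\{v'\tilde\beta>0\}+\xi'\tilde\beta}=z\,e^{\gamma_0\mathbb 1\{v'\beta_0>0\}+\xi'\beta_0}.
$$
Varying $\xi$ yields $\tilde\beta=\beta_0$. Comparing $v$ with $-v$ then yields $\tilde\gamma=\gamma_0$. This contradicts $\tilde\theta\ne\theta_0$ and proves the claim.

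The blocks $x^1,\dots,x^4$ are disjoint. For each $(z,\tilde z)$, the solutions $x$ of the four equations thus form an analytic set of codimension at least four. We use the standard bound, applied in the same way by Sontag (2002): a real analytic set whose fibers over a $k$-dimensional manifold have dimension at most $k'$ has dimension at most $k+k'$. Since $(z,\tilde z)$ ranges over a manifold of dimension three, the set of solutions $(x,z,\tilde z)$ has smaller dimension than the space of $x$. Its projection on that space is Lebesgue null.

Step 2 places almost every $x$ in this projection, which contradicts the existence of a density. Hence $\theta_0$ is identified. The claim on average marginal effects follows from Theorem 3 and Lemma 1. ∎
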